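# THE SQP METHOD FOR MIXED-CONSTRAINED ELLIPTIC OPTIMAL CONTROL PROBLEMS WITH TOUCHING ACTIVE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SQP method is studied for semilinear elliptic boundary control problems in two and three dimensions. The cost integrand is strongly convex in the control, and the finitely many mixed constraints are uniformly increasing in it. The active sets may touch, provided that they intersect in null sets. Under a strict Mangasarian–Fromovitz condition and positivity of the Hessian on the critical cone, states and controls converge locally and R-superlinearly in $H^1\times L^2$. Suppose in addition that the set where two constraints are within $t$ of being active has Morrey size $O(t)$, as happens at transversal junctions. Then the convergence is R-quadratic, with controls measured in $L^\infty$. For Hölder continuous data it is Q-quadratic in an error measure that lets the jumps of the multipliers move. Size $O(t^\gamma)$ with $0<\gamma<1$ gives R-order at least $1+\gamma$ for constraints of the form $a(\xi)u+\tilde g(\xi,y)\le0$. A planar example shows that this order is sharp.

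## 1. INTRODUCTION

The subject of this paper is the problem

$$\text{Minimize } J(y,u):=\int_\Omega\phi(\xi,y)\,d\xi+\int_\Gamma\psi(\xi,y,u)\,ds \tag{P}$$

over $u\in L^\infty(\Gamma)$, where the state solves

$$Ay+d(\xi,y)=f\ \text{ in }\Omega,\qquad \partial_ny+b(\xi,y)=u\ \text{ on }\Gamma=\partial\Omega, \tag{1.1}$$

and state and control are coupled by

$$g_i(\xi,y,u)\le0\ \text{ a.e. on }\Gamma,\qquad i=1,\dots,s. \tag{1.2}$$

Griesse, Metla and Rösch [11, Theorem 4.9] proved that sequential quadratic programming (SQP) converges locally quadratically for (P). They assume that the sets on which the individual constraints are almost active are pairwise disjoint. For continuous data this excludes the most natural interaction of two bounds, in which one takes over from the other inside the active region. At such a junction the multipliers usually jump. The jump can move from one iterate to the next, and then the estimate of [11], which measures multipliers in $L^\infty$, is false (Proposition 5.1).

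We show that the unmodified method nevertheless converges quadratically at transversal junctions, and we find the exponent that governs the rate. Let $\omega(t)$ be the size of the set where at least two constraints are within $t$ of being active. Size means length in dimension two and a Morrey norm in dimension three. We keep the assumptions of [11] on the data. At the solution we require a strict Mangasarian–Fromovitz condition and positivity of the Hessian on the critical cone. Both follow from the hypotheses of [11], and strict complementarity is not needed. For iterates chosen near the solution, Theorem 4.7 states the following.

- If $\omega(0)=0$, the method is locally well defined, and states and controls converge R-superlinearly in $H^1\times L^2$.
- If $\omega(t)=O(t)$, they converge R-quadratically in $W^{1,\bar p}\times L^\infty$. For Hölder continuous data the convergence is Q-quadratic in the error measure (4.2). The estimate of [11] is recovered when $\omega$ vanishes near zero.
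- If $\omega(t)=O(t^\gamma)$ with $0<\gamma<1$ and $g_i=a_i(\xi)u+\tilde g_i(\xi,y)$, the R-order is at least $1+\gamma$.

Section 2 collects assumptions and linear estimates, and Section 3 treats the optimality conditions. Section 4 contains the convergence analysis. In Section 5 the order $1+\gamma$ is attained for every $\gamma\in(0,1)$, so the exponent one in the condition for quadratic convergence cannot be lowered. Active sets that overlap in positive measure are not treated.

We turn to related work. The usual analysis of SQP in Banach spaces goes back to Alt [1] and rests on strong regularity. For mixed constraints, the required stability is derived from independence or separation of the almost active constraints [2, 11, 12, 13]. A uniform gap between the constraints is also assumed in the stability result [16]. Superlinear convergence of a semismooth Newton method for combined control and mixed constraints is shown in [15]. Stabilized SQP methods [17] treat degeneracy by changing the subproblem.

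In finite dimensions, Bonnans [4] obtained quadratic convergence from uniqueness of the multiplier and positivity on the critical cone. Our hypotheses are modeled on his. In function spaces, Casas and Mateos [6] use the critical cone for box constraints under strict complementarity. Osmolovskii and Veliov [14] prove strong subregularity for ordinary differential equations with pointwise linearly independent control constraints. Pointwise independence with respect to the control fails at a junction. Our condition on $\omega$ is an analogue of the measure condition used for bang-bang controls [8, 18].

The main new ingredient is the treatment of multiplier mass that the subproblem assigns to the wrong constraint. This mass is not uniformly small, but it lives on a thin set. We estimate its effect on the adjoint state by potential theory and show that it does not spoil the uniform convergence of the controls.

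## 2. PROBLEM SETTING

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded $C^{1,1}$ domain, and fix $\bar p\in(N,\infty)$. The following conditions are those of [11]. They are in force throughout.

**Assumption.**

**(A1)** $A$ and the conormal derivative $\partial_n$ belong to the form $a[y,v]=\int_\Omega(\nabla v^\top A_0\nabla y+c_0yv)\,d\xi$, which is coercive on $H^1(\Omega)$. The matrix $A_0$ is symmetric, Lipschitz and uniformly positive definite, $c_0\in L^\infty(\Omega)$, and $f\in L^N(\Omega)$.

**(A2)** $d$ and $b$ are measurable in $\xi$ and $C^2$ in $y$. On bounded sets, uniformly in $\xi$, they are bounded and Lipschitz in $y$ together with their first two derivatives. Moreover $d_y,b_y\ge0$.

**(A3)** $\phi$, $\psi$ and $g_i$ have the same smoothness with respect to $y$ or $(y,u)$.

**(A4)** $\psi_{uu}\ge m$ and $g_{i,u}\ge m$ everywhere, for some $m>0$.

To treat domain and boundary terms together, we equip $\overline\Omega$ with the sum of volume measure and surface measure. The symbols $\int$, $L^r$, $\|\cdot\|_r$ and $|E|$ refer to this measure, and pointwise relations hold almost everywhere. Inside $\Omega$ we put $b:=d$ and $\psi:=\phi$, and we extend controls, constraints and multipliers by zero. Sets defined through the latter are subsets of $\Gamma$. For $x=(y,u)$ and a function $h$ let

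$$\|x\|_0=\|y\|_{H^1(\Omega)}+\|u\|_2,\qquad \|h\|_M=\sup_{\xi\in\overline\Omega,\ t>0}t^{2-N}\int_{B_t(\xi)}|h|.$$

We have $H^1(\Omega)\hookrightarrow L^4$. Since $|B_t(\xi)|\le Ct^{N-1}$, also $\|h\|_1\le C\|h\|_M\le C\|h\|_2$. For $N=2$ the Morrey norm $\|\cdot\|_M$ is the $L^1$ norm.

Put $\Phi(z)=1+|\log|z||$ for $N=2$ and $\Phi(z)=|z|^{-1}$ for $N=3$. Let $Kh(\xi)=\int\Phi(\xi-\cdot)\,h$. The next estimates are classical in type; compare [10, Sections 7.8–7.9].

**Lemma 2.1.**

(i) *$K$ is bounded from $L^1$ to $L^{3/2}$, from $L^{3/2}$ to $L^3$, and from $L^r$ to $L^\infty$ for $r>2$.*

(ii) *$\int|\xi-\cdot|^\theta\,\Phi(\xi-\cdot)\,|h|\le C_\theta\|h\|_M$ for $\theta>0$ and $\xi\in\overline\Omega$.*

(iii) *$\|Kh\|_r\le C_r\|h\|_M$ for $r<\infty$.*

(iv) *$\|Kh\|_\infty\le C\big(t\|h\|_\infty+|\log t|\,\|h\|_M\big)$ for $0<t\le1/2$.*

*Proof.* The functions $\Phi(\xi-\cdot)$ are bounded in $L^r$ for each $r<2$. Young's inequality for integral operators gives (i).

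The dyadic shell of radius $2^{-j}$ about $\xi$ contributes at most $C(1+|j|)2^{-j\theta}\|h\|_M$ to the integral in (ii). Summation proves (ii).

For (iii) let $r>1$ and $\theta(r-1)=1/2$. Hölder's inequality and (ii) give

$$|Kh(\xi)|^r\le C\|h\|_M^{r-1}\int|\xi-\cdot|^{-1/2}\,\Phi(\xi-\cdot)\,|h|.$$

The last kernel is integrable in $\xi$, with a uniform bound, and (iii) follows.

In (iv), the ball of radius $t^2$ contributes at most $Ct\|h\|_\infty$. Outside it, $\Phi\le C|\log t|$ if $N=2$. If $N=3$, there are $O(|\log t|)$ dyadic shells, each contributing at most $C\|h\|_M$. $\square$

For $\bar y\in C(\overline\Omega)$ and $h\in L^2$, let $Gh\in H^1(\Omega)$ solve

$$a[Gh,v]+\int b_y(\bar y)\,(Gh)\,v=\int hv\qquad\text{for all }v\in H^1(\Omega).$$

**Lemma 2.2.** *The operator $G$ is symmetric in $L^2$, compact from $L^2$ to $H^1(\Omega)$, and bounded from $L^{\bar p}$ to $W^{1,\bar p}(\Omega)$. It extends to a compact operator in $L^1$, and $|Gh|\le CK|h|$.*

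*Proof.* The first two claims follow from (A1), (A2) and the compactness of $H^1(\Omega)\to L^2$. The third is contained in [11, Lemma 2.4]. It makes $G$ compact in $L^\infty$. By symmetry and Schauder's theorem, $G$ is compact in $L^1$.

On a bounded Lipschitz domain, the heat kernel of a uniformly elliptic divergence form operator with real bounded coefficients and a bounded nonnegative Robin coefficient is at most $Ct^{-N/2}\exp(-c|\xi-\eta|^2/t)$ for $0<t\le1$; see [3, 7]. For $t\ge1$, coercivity and the semigroup property give the bound $C\exp(-ct)$. Integration over $t$ proves $|Gh|\le CK|h|$ for data supported in $\Omega$.

A continuous boundary datum $h$, extended continuously to $\overline\Omega$, is the weak limit in $H^1(\Omega)^*$ of the volume data $nh\chi_{\{0<\operatorname{dist}(\cdot,\Gamma)<1/n\}}$. Their potentials converge pointwise in $\Omega$. So the bound holds for $h$ in $\Omega$, and by continuity on $\Gamma$. Density in $L^1$ finishes the proof. $\square$

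## 3. NECESSARY AND SUFFICIENT OPTIMALITY CONDITIONS

We write $w=(x,p,\mu)$ with $x=(y,u)$, and we use the spaces

$$X=W^{1,\bar p}(\Omega)\times L^\infty(\Gamma),\qquad W=X\times W^{1,\bar p}(\Omega)\times[L^\infty(\Gamma)]^s.$$

For multipliers, $|\mu|=\sum_i|\mu_i|$. Define pointwise

$$\Lambda(w)=\psi(x)+p\,(b(y)-u)+\sum_i\mu_ig_i(x),\qquad H(w)=\Lambda_{xx}(w).$$

The optimality system of (P) consists of (1.1) and

$$a[p,v]+\int\Lambda_y(w)v=0\quad\forall v\in H^1(\Omega),\qquad \Lambda_u(w)=0,\quad 0\le\mu_i\perp g_i(x)\le0\ \text{ on }\Gamma. \tag{3.1}$$

Every local solution that satisfies a linearized Slater condition gives a solution of this system in $W$ [11, Theorem 3.4]. We fix a solution $w^*\in W$ of the system and make no further use of the Slater condition.

A star denotes evaluation at $w^*$, $\delta w=w-w^*$, and $G$ is formed with $\bar y=y^*$. The *total multiplier* associated with $\mu$ is

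$$\nu=\sum_ig^*_{i,u}\,\mu_i,$$

and $\nu^*$ is the one associated with $\mu^*$. The active sets are $A_i=\{g_i^*=0\}$. For $t\ge0$ put

$$Z(t)=\bigcup_{i\ne j}\{g_i^*\ge-t\}\cap\{g_j^*\ge-t\},\qquad \omega(t)=\|\chi_{Z(t)}\|_M.$$

Finally let $\beta=\sum_i\chi_{A_i}\,g^*_{i,y}/g^*_{i,u}$ and $Q(z)=\int z^\top H^*z$. The critical cone is

$$\mathcal C=\big\{z=(Gz_u,z_u):\ z_u\in L^2(\Gamma),\ \ g^*_{i,x}z\le0\text{ on }A_i,\ \ g^*_{i,x}z=0\text{ on }\{\mu_i^*>0\}\ \text{ for all }i\big\}.$$

**Assumption.**

**(B1)** $|A_i\cap A_j|=0$ for $i\ne j$, that is, $\omega(0)=0$.

**(B2)** If $q\in H^1(\Omega)$ satisfies $q=-G(\beta q)$, $q=0$ on $\Gamma\setminus\bigcup_iA_i$, and $q\ge0$ on $\{\nu^*=0\}$, then $q=0$.

**(B3)** $Q(z)>0$ for all $z\in\mathcal C\setminus\{0\}$.

**Remark 3.1.** Condition (B2) is a strict Mangasarian–Fromovitz condition in dual form. By coercivity it holds whenever $\beta\ge0$.

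Besides the Slater condition, [11] makes three assumptions at $w^*$:

- For some $\sigma_i>0$, the sets $S_i=\{g_i^*\ge-\sigma_i\}$ are pairwise disjoint.
- The boundary value problem in (B2), with $S_i$ replacing $A_i$ in $\beta$, is uniquely solvable for all $L^2$ right-hand sides.
- $Q(Gz_u,z_u)\ge\alpha\|z_u\|_2^2$ for some $\alpha>0$ and all $z_u$.

The first gives $\omega(t)=0$ for small $t$, and the third gives (B3). A function $q$ as in (B2) satisfies $\chi_{S_i}q=\chi_{A_i}q$, so it vanishes by the second.

If the $g_i^*$ are continuous and a connected subset of $\bigcup_i A_i$ meets two of the $A_i$, then two of these closed sets intersect. In that case $\omega(t)>0$ for all $t>0$, and [11] does not apply.

The next lemma gives checkable conditions for the hypotheses under which we obtain quadratic convergence. By (A4), the equation $g_i(\xi,y^*(\xi),u)=0$ has a unique solution $u=\bar u_i(\xi)$.

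**Lemma 3.2.** (i) *If, for all $i\ne j$, the function $\bar u_i-\bar u_j$ is $C^1$ on $\Gamma$ with nonzero tangential gradient at its zeros, then $\omega(t)\le Ct$.*

(ii) *If $\psi_u$ and all $g_i$ are Hölder continuous in $\xi$, uniformly for bounded $(y,u)$, then $\nu^*$ is Hölder continuous on $\Gamma$.*

*Proof.* (i) Where $g_i^*,g_j^*\ge-t$, we have $|\bar u_i-\bar u_j|\le t/m$. Hence, for small $t$, the set $Z(t)$ lies in the $Ct$-neighborhood of finitely many points ($N=2$) or compact $C^1$ curves ($N=3$). Its intersection with a ball of radius $\varrho$ has measure at most $Ct\varrho^{N-2}$.

(ii) From (3.1) and (A4), $\nu^*=\big(p^*-\psi_u(y^*,\min_i\bar u_i)\big)_+$. The functions $y^*$ and $p^*$ are Hölder continuous, and by (A4) so are the $\bar u_i$. $\square$

For $\mu\ge0$ we record where the multiplier is misplaced:

$$\Sigma=\bigcup_i\big(\{\mu_i>0\}\setminus A_i\big),\qquad E=\Sigma\cap\{\nu^*>0\},\qquad \mu^\perp=\chi_E\sum_i\chi_{\Gamma\setminus A_i}\,\mu_i.$$

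Under (B1),

$$\mu^\perp\le|\delta\mu|\chi_E,\qquad m|\delta\mu|\le|\delta\nu|+\min\{C\mu^\perp,\ 2\nu^*\chi_E\}. \tag{3.2}$$

Indeed, on $\{\nu^*=0\}$ we have $\delta\nu=\nu\ge m|\delta\mu|$. On $A_i\cap\{\nu^*>0\}$ we have $g^*_{i,u}\delta\mu_i=\delta\nu-\sum_{j\ne i}g^*_{j,u}\mu_j$ and $\mu^\perp=\sum_{j\ne i}\mu_j$. Finally, $m|\delta\mu|\le\nu+\nu^*\le|\delta\nu|+2\nu^*$ everywhere.

The following two lemmas are quantitative forms of (B2) and (B3).

**Lemma 3.3.** *Suppose that (B1) and (B2) hold. For every $C_1>0$ there are $\varepsilon,C>0$ with the following property. Let $q,f_1,f_2,F,\sigma,\mu$ be bounded functions with $\mu\ge0$, $F\ge0$, $0\le\sigma\le C_1$ and $\|\sigma\|_1+|\Sigma|\le\varepsilon$. Suppose that*

$$q=-G\Big(\sum_ig^*_{i,y}\delta\mu_i+f_1\Big),\qquad\delta\nu=q+f_2\ \text{ on }\Gamma,\qquad|f_1|+|f_2|+\mu^\perp\le F+\sigma|q|.$$

*Then $\|q\|_1\le C\|F\|_1$ and $|q|\le C(\|F\|_M+KF)$.*

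*Proof.* By (3.2), $|\delta\mu|\le C(|q|+F)$. Each function $(g^*_{i,y}-\beta g^*_{i,u})\delta\mu_i$ vanishes outside $\Sigma$. With $F'=F+(\sigma+\chi_\Sigma)|q|$ we therefore have

$$q=-G(\beta q+h),\quad|h|\le CF',\qquad|q|\le F'\ \text{ on }\Gamma\setminus\textstyle\bigcup_i A_i,\qquad q\ge-F'\ \text{ on }\{\nu^*=0\}.$$

If the first estimate fails, there are sequences with $\|q_n\|_1=1$ and $\|F_n\|_1+\|\sigma_n\|_1+|\Sigma_n|\to0$. Since $G$ is compact in $L^1$, we may assume $q_n\to\bar q$ in $L^1$. Then $F_n'\to0$ in $L^1$, so $\bar q$ satisfies the three relations in (B2). From $|\bar q|\le CK|\bar q|$ and Lemma 2.1(i), $\bar q$ is bounded and hence belongs to $H^1(\Omega)$. Thus $\bar q=0$, which contradicts $\|\bar q\|_1=1$.

Next, $|q|\le CK(|q|+F)$. Lemma 2.1(iii) and interpolation give

$$\|q\|_3\le C\|q\|_2+C\|F\|_M\le C\|q\|_1^{1/4}\|q\|_3^{3/4}+C\|F\|_M.$$

Hence $\|q\|_3\le C\|F\|_M$. By Lemma 2.1(i), $K|q|\le C\|F\|_M$, which proves the second estimate. $\square$

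**Lemma 3.4.** *Suppose that (B3) holds. There is $\alpha>0$ such that*

$$\alpha\|z\|_0^2\le Q(z)+\sum_i\int_{A_i}\mu_i^*|l_i|+\frac1\alpha\Big(\|z_y-Gz_u\|_{H^1(\Omega)}^2+\sum_i\|g^*_{i,x}z-l_i\|^2_{L^2(A_i)}\Big)$$

*for all $z\in H^1(\Omega)\times L^2(\Gamma)$ and all measurable $l_i:A_i\to[-\alpha,0]$.*

*Proof.* We adapt the usual argument for Legendre forms [5]. Suppose that $z_n,l_{i,n}$ violate the inequality with $\alpha=1/n$. Then $t_n=\|z_n\|_0>0$, and we may assume $v_n=z_n/t_n\rightharpoonup v$. Since $Q(v_n)$ is bounded,

$$\limsup Q(v_n)\le0,\qquad v_{n,y}-Gv_{n,u}\to0,\qquad g^*_{i,x}v_n-l_{i,n}/t_n\to0,\qquad\int_{A_i}\mu_i^*\,(l_{i,n}/t_n)^2\le C/n.$$

Hence $v_{n,y}\to v_y=Gv_u$ in $H^1(\Omega)$, and $g^*_{i,x}v\le0$ on $A_i$. Moreover $g^*_{i,x}v_n\to0$ in $L^2(\{\mu_i^*>\tau\})$ for every $\tau>0$. Thus $v\in\mathcal C$, and $v_{n,u}\to v_u$ strongly on $\bigcup_i\{\mu_i^*>\tau\}$.

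For small $\tau$, (A4) gives $H^*_{uu}\ge m/2$ on the rest of $\Gamma$. Consequently

$$Q(v_n)\ge Q(v)+\tfrac m2\|v_n-v\|_0^2+o(1).$$

By (B3), $v=0$ and $v_n\to0$. This contradicts $\|v_n\|_0=1$. $\square$

## 4. CONVERGENCE ANALYSIS

Assumptions (B1)–(B3) hold throughout this section. Let $\hat w\in W$ be the current iterate, and let a hat denote evaluation at $\hat w$. The SQP subproblem is

$$\text{Minimize }\ \hat J(x):=J_x(\hat x)(x-\hat x)+\frac12\int(x-\hat x)^\top\hat H(x-\hat x) \tag{QP}$$

subject to (4.1a) below and $\ell_i(x):=\hat g_i+\hat g_{i,x}(x-\hat x)\le0$. With $(\zeta_y,\zeta_u)=\Lambda_x(\hat x,p,\mu)+\hat H(x-\hat x)$, its optimality system is

$$a[y,v]+\int\big(\hat b+\hat b_y(y-\hat y)-u\big)v=\int_\Omega fv\,d\xi\qquad\forall v\in H^1(\Omega), \tag{4.1a}$$

$$a[p,v]+\int\zeta_y\,v=0\qquad\forall v\in H^1(\Omega), \tag{4.1b}$$

$$\zeta_u=0\ \text{ on }\Gamma, \tag{4.1c}$$

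$$0\le\mu_i\perp\ell_i(x)\le0\ \text{ on }\Gamma. \tag{4.1d}$$

This is the iteration of [11]. We measure errors by

$$e(w)=\|\delta x\|_X+\|\delta p\|_{\bar p}+\min\big\{t+\|\lambda\|_M:\ t\ge0,\ \ 0\le\lambda\le4/m,\ \ |\delta\mu|\le t+\lambda\nu^*\big\}. \tag{4.2}$$

Here $t$ is a number and $\lambda\in L^\infty(\Gamma)$. The minimum is attained by weak-$*$ compactness. Thus the multiplier error may be comparable to $\nu^*$ on a thin set. Note that $\|\delta\mu\|_M\le Ce(w)$ and $e(w)\le C\|\delta w\|_W$.

Under (B3) the subproblem need not be convex, so its distant stationary points must be excluded.

**Definition 4.1.** Let $\rho>0$ and $e(\hat w)\le\rho$. A *step from $\hat w$* is a solution $w\in W$ of (4.1) with $\|u-u^*\|_\infty\le\rho$.

**Proposition 4.2.** *For every sufficiently small $\rho$ there is $\rho_1\in(0,\rho]$ such that a step exists whenever $e(\hat w)\le\rho_1$. It can be chosen so that $\|u-u^*\|_\infty\le\rho/2$ and $x$ minimizes (QP) among the feasible points whose control is within $\rho$ of $u^*$.*

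The proof is given in the appendix. The central estimate is the following.

**Proposition 4.3.** *Suppose that $\omega(t)\le Ct$. If $\rho$ is sufficiently small, every step has these properties.*

(i) *$e(w)\le Ce(\hat w)^2\,|\log e(\hat w)|$.*

(ii) *If $\nu^*$ is Hölder continuous, then $e(w)\le Ce(\hat w)^2$.*

(iii) *If $\omega(t)=0$ for some $t>0$ and $\|\hat w-w^*\|_W$ is small, then $\|w-w^*\|_W\le C\|\hat w-w^*\|_W^2$.*

Here and below $0\log0=0$. We prepare the proof in three stages, none of which uses a rate for $\omega$.

- Complementarity gives pointwise bounds for the control and confines misplaced multipliers to a set $Z(t)$.
- Lemma 3.3 converts these bounds into estimates for the dual variables.
- Lemma 3.4 yields an energy estimate for the primal variables.

From now on $\rho$ is sufficiently small, and constants do not depend on $\rho$, $\hat w$ or $w$. Put $\delta\hat w=\hat w-w^*$ and $\hat e=e(\hat w)$. There is a function $\hat\lambda$ with

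$$\|\delta\hat x\|_X+\|\delta\hat p\|_{\bar p}\le\hat e\le\rho,\qquad|\delta\hat\mu|\le\hat e+\hat\lambda\nu^*,\qquad0\le\hat\lambda\le4/m,\qquad\|\hat\lambda\|_M\le\hat e. \tag{4.3}$$

The estimates below use only these properties of $\hat e$ and $\hat\lambda$. We abbreviate

$$\Delta=|\delta\hat x|+|\delta x|,\qquad\Delta_y=|\delta\hat y|+|\delta y|,\qquad T=\|\delta y\|_\infty+\hat e^2.$$

We call the constraints *additive* if $g_i=a_i(\xi)u+\tilde g_i(\xi,y)$ for all $i$.

Let $w\in W$ satisfy (4.1a), (4.1b) and $\|\delta u\|_\infty\le\rho$. Taylor's formula gives

$$\delta y=G(\delta u+r_0),\qquad\ell_i(x)=g_i^*+g^*_{i,x}\delta x+r_i, \tag{4.4}$$

$$|r_0|\le C|\delta\hat y|\Delta_y,\qquad|r_i|\le C|\delta\hat x|\Delta. \tag{4.5}$$

For additive constraints, $r_i$ obeys the same bound as $r_0$. By Lemmas 2.1 and 2.2, after absorbing a term $C\hat e\|\delta y\|_\infty$,

$$\|\delta y\|_{W^{1,\bar p}(\Omega)}\le C(\|\delta u\|_{\bar p}+\hat e^2),\qquad\|\delta y\|_\infty\le C_r\|\delta u\|_r+C\|\delta\hat y\|_\infty^2\quad(r>2). \tag{4.6}$$

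In particular $T\le C\rho$. The remainder in the dual equations is

$$\begin{aligned}R&=(\hat H-H^*)(\delta x-\delta\hat x)+(\hat b_y-b_y^*,0)\,\delta p+\sum_i(\hat g_{i,x}-g^*_{i,x})\,\delta\mu_i+O(|\delta\hat x|^2),\\ \hat H-H^*&=\delta\hat p\,\operatorname{diag}(\hat b_{yy},0)+\sum_i\delta\hat\mu_i\,\hat g_{i,xx}+O(|\delta\hat x|).\end{aligned} \tag{4.7}$$

That is, with $(f_1,-f_2)=H^*\delta x+R$, subtraction of (3.1) yields

$$\delta p=-G\Big(\sum_ig^*_{i,y}\delta\mu_i+f_1\Big),\qquad\delta\nu=\delta p+f_2+\zeta_u\ \text{ on }\Gamma. \tag{4.8}$$

Put $F_1=|\delta u|+T+(T+\hat e)|\delta\hat p|$. By (4.3) and (4.7),

$$\begin{aligned}|f_1|&\le C\big(F_1+\hat e\hat\lambda\nu^*+\hat e|\delta\mu|+\hat e|\delta p|\big),\\ |f_2|&\le C\big(|\delta u|+T+\hat e\hat\lambda\nu^*+\hat e|\delta\mu|\big).\end{aligned} \tag{4.9}$$

Finally, suppose that $\mu\ge0$ and that $\ell_i(x)\ge0$ wherever $\mu_i>0$. Chebyshev's inequality then shows

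$$|\Sigma|\le\sum_i\Big(\big|\{-t\le g_i^*<0\}\big|+t^{-2}\|\ell_i(x)-g_i^*\|_2^2\Big)\qquad\text{for all }t>0. \tag{4.10}$$

Hence $|\Sigma|\to0$ as $\|\delta x\|_0+\|\delta\hat x\|_0\to0$, and in particular as $\rho\to0$. The same holds for $\|\chi_E\|_M\le C|\Sigma|^{1/2}$.

**Lemma 4.4.** *Every step has the following properties on $\Gamma$.*

(i) *Where $\nu\nu^*>0$, we have $|\delta u|\le C(|\delta y|+|\delta\hat x|^2)$. Moreover $E\subset Z(CT)$. For additive constraints, $E\subset Z\big(C\|\delta y\|_\infty+C\|\delta\hat y\|_\infty^2\big)$.*

(ii) *At almost every point, $|\delta u|\le CT$ or $T+\nu+\nu^*+|\delta u|\le C|\delta p|$.*

(iii) *$|\delta\mu|\le C(|\delta p|+T+\hat e\hat\lambda\nu^*)+\min\{C\mu^\perp,\ \tfrac3m\nu^*\chi_E\}$.*

*Proof.* We use

$$\ell_i(x)=g_i^*+\hat g_{i,u}\,\delta u+O(|\delta y|+|\delta\hat x|^2),$$

where $\delta\hat y$ may replace $\delta\hat x$ for additive constraints.

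(i) Where $\nu^*>0$, some $g_i^*$ vanishes, and $\ell_i(x)\le0$ bounds $\delta u$ from above. Where $\mu_j>0$, the relations $\ell_j(x)=0$ and $g_j^*\le0$ bound $\delta u$ from below. At a point of $E$ both occur with $i\ne j$. Then $\ell_j(x)=0$ gives $|g_j^*|\le C(|\delta y|+|\delta\hat x|^2)$, again with $\delta\hat y$ in the additive case.

(ii) Since $m|\delta\mu|\le\nu+\nu^*$, formulas (4.7) and (4.8) give

$$\delta\nu+\psi^*_{uu}\,\delta u=\delta p+O\big(T+\rho(\nu+\nu^*+|\delta u|)\big).$$

Let $C_0$ be large. If $\delta u>C_0T$, then all $g_i^*<0$, so $\nu^*=0$. If $\delta u<-C_0T$, then all $\ell_i(x)<0$, so $\nu=0$. In either case the left-hand side has modulus at least $\nu+\nu^*+m|\delta u|$. For small $\rho$ we obtain $\nu+\nu^*+|\delta u|\le C(|\delta p|+T)$, with $C$ independent of $C_0$. As $T<|\delta u|/C_0$, enlarging $C_0$ proves (ii).

(iii) Insert $|\delta\nu|\le|\delta p|+|f_2|$ into (3.2). Use (4.9) and $|\delta u|\le C(T+|\delta p|)$, and absorb $C\hat e|\delta\mu|$. $\square$

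We now set

$$B=\|\delta x\|_0+T,\qquad\Theta=B+\|\chi_E\|_M.$$

Then $\hat e^2\le\Theta$, and $\Theta\to0$ as $\rho\to0$, uniformly over all steps.

**Lemma 4.5.** *Every step satisfies*

$$\|\delta p\|_1+\|\delta\mu\|_1\le C(B+\|\mu^\perp\|_1), \tag{4.11}$$

$$\|\delta p\|_r+\|\delta u\|_r+\|\delta\mu\|_M\le C_r\Theta\qquad(r<\infty), \tag{4.12}$$

$$\|\delta p\|_\infty+e(w)\le C\Theta|\log\Theta|. \tag{4.13}$$

*If $\nu^*$ is Hölder continuous, then $e(w)\le C\Theta$.*

*Proof.* We have $\|F_1\|_2\le CB$ and $\|F_1\|_{\bar p}\le C(\|\delta u\|_{\bar p}+T)$. By (4.8), (4.9) and Lemma 4.4(iii), Lemma 3.3 applies to $q=\delta p$ with

$$F=C(F_1+\hat e\hat\lambda\nu^*+\mu^\perp),\qquad\sigma=C\hat e.$$

This and Lemma 4.4(iii) prove (4.11).

Let $\lambda_0=\chi_E+\hat e\hat\lambda$. This function is bounded, and $\|\lambda_0\|_M\le\Theta$. Since $\mu^\perp\le|\delta\mu|\chi_E$, Lemma 3.3 also applies with

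$$F=C(F_1+\lambda_0\nu^*),\qquad\sigma=C(\hat e+\chi_E).$$

Here $\|F\|_M\le C\Theta$, so Lemma 2.1(iii) bounds $\|\delta p\|_r$. Lemma 4.4 gives the rest of (4.12). Now $KF_1\le C\|F_1\|_{\bar p}\le C\Theta$, and therefore

$$|\delta p|\le C\Theta+CK(\lambda_0\nu^*). \tag{4.14}$$

Lemma 2.1(iv) shows $\|K\lambda_0\|_\infty\le C\Theta|\log\Theta|$. Estimate (4.13) follows from Lemma 4.4 and (4.6), with $\lambda=\frac3m\chi_E+C\hat e\hat\lambda$ in (4.2).

If $\nu^*$ is Hölder continuous, then $\nu^*(\eta)\le\nu^*(\xi)+C|\xi-\eta|^\theta$ on $\Gamma$. By Lemma 2.1(ii), estimate (4.14) becomes

$$|\delta p|\le C\Theta+C\nu^*K\lambda_0\qquad\text{on }\Gamma.$$

The factor $K\lambda_0$ is uniformly small. In the second alternative of Lemma 4.4(ii), the last term is therefore absorbed by $\nu^*$ on the left. Hence $|\delta u|\le C\Theta$ everywhere. Furthermore,

$$|\delta\mu|\le C\Theta+\lambda\nu^*,\qquad\lambda=\tfrac3m\chi_E+C\hat e\hat\lambda+CK\lambda_0\le\tfrac4m.$$

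Since $\|K\lambda_0\|_M\le C\|K\lambda_0\|_2\le C\Theta$, we conclude $e(w)\le C\Theta$. $\square$

**Lemma 4.6.** *Let $D=\sum_i\int\mu_i|g_i^*|$. Every step satisfies*

$$\begin{aligned}\|\delta x\|_0^2+D\le C\hat e^2\|\delta\hat x\|_0^2&+C\int\big(|\delta p||\delta\hat y|+|\delta\hat p||\delta y|\big)\Delta_y\\&+C\int\big(|\delta\mu||\delta\hat x|+|\delta\hat\mu||\delta x|\big)\Delta.\end{aligned} \tag{4.15}$$

*For additive constraints, $\delta\hat x,\delta x,\Delta$ in the last integral may be replaced by $\delta\hat y,\delta y,\Delta_y$.*

*Proof.* We test the error equations against each other, as in [11, Lemma 4.6]. The symmetry of $G$, (4.4) and (4.8) give

$$Q(\delta x)+\sum_i\int\delta\mu_i\,g^*_{i,x}\delta x=-\int\big(r_0\,\delta p+R\cdot\delta x\big).$$

By complementarity, $\delta\mu_i\,(\ell_i(x)-g_i^*)=\mu_i^*|\ell_i(x)|+\mu_i|g_i^*|$. Thus

$$Q(\delta x)+\sum_i\int\mu_i^*|\ell_i(x)|+D=\int\Big(\sum_ir_i\,\delta\mu_i-r_0\,\delta p-R\cdot\delta x\Big).$$

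On $A_i$ we have $-C\rho\le\ell_i(x)\le0$. So Lemma 3.4 applies with $z=\delta x$ and $l_i=\ell_i(x)$. By (4.5) and (4.7), the terms containing dual errors are bounded by the two integrals in (4.15). The remaining terms, including the residuals in Lemma 3.4, are at most

$$C\int\big(|\delta\hat x|\,|\delta x|\,\Delta+|\delta\hat x|^2\Delta^2\big)\le C\hat e\|\delta\hat x\|_0\|\delta x\|_0+C\hat e\|\delta x\|_0^2+C\hat e^2\|\delta\hat x\|_0^2.$$

Young's inequality gives (4.15). For additive constraints, $g_{i,u}$ does not depend on $x$ and $g_{i,xx}$ has only a $yy$ entry. This proves the last claim. $\square$

*Proof of Proposition 4.3.* Lemma 4.4(i) and $\omega(t)\le Ct$ imply $\Theta\le CB$. From (4.6) and (4.12),

$$\|\delta y\|_\infty\le C\|\delta u\|_2^{1/3}\|\delta u\|_4^{2/3}+C\hat e^2\le C\|\delta x\|_0^{1/3}B^{2/3}+C\hat e^2.$$

By Young's inequality, $B\le C(\|\delta x\|_0+\hat e^2)$.

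We claim that both integrals in (4.15) are at most $CB(\hat e+B)^2$. The $L^1$ norms of $\delta p,\delta\mu$ are $O(B)$, and those of $\delta\hat p,\delta\hat\mu$ are $O(\hat e)$. This settles the first integral, and the second one over the set where $|\delta u|\le CT$. On the rest of $\Gamma$, Lemma 4.4(ii) and (4.3) give

$$|\delta\mu|+|\delta x|\le C|\delta p|,\qquad|\delta\hat\mu|\le\hat e+C|\delta p|.$$

There the integrand is at most $C|\delta p|(\hat e+|\delta p|)^2$, and (4.12) proves the claim. Consequently

$$B^2\le C\big(\hat e^4+B\hat e^2+B^3\big).$$

Since $B\le C\rho$, we obtain $\Theta\le CB\le C\hat e^2$. Lemma 4.5 now yields (i) and (ii).

In case (iii), $E$ is a null set for small $\rho$. We may run the whole argument with $\hat e=C\|\delta\hat w\|_W$ and $\hat\lambda=0$, which satisfy (4.3). Then $\lambda_0=0$ in (4.14). Hence $\delta p$, $\delta u$ and $\delta\mu$ are $O(\hat e^2)$ in $L^\infty$. The bounds for $\delta y$ and $\delta p$ in $W^{1,\bar p}(\Omega)$ follow from (4.6), (4.8) and (4.9). $\square$

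We can now state the main result.

**Theorem 4.7.** *Suppose that (A1)–(A4) and (B1)–(B3) hold. For every sufficiently small $\rho>0$ there is $\rho'>0$ with the following property. If $w^0\in W$ and $e(w^0)<\rho'$, then the iteration in which $w^{k+1}$ is any step from $w^k$ never breaks down, and $x^{k+1}$ can always be chosen as a local solution of (QP). Every such sequence satisfies:*

(a) *$e(w^k)+\|p^k-p^*\|_\infty\to0$ and $\|x^k-x^*\|_0^{1/k}\to0$. The supremum of $e(w^k)+\|p^k-p^*\|_\infty$ over $k\ge1$ tends to zero with $e(w^0)$.*

(b) *If $\omega(t)\le Ct$, then for some $\vartheta\in(0,1)$*

$$e(w^{k+1})\le Ce(w^k)^2\,|\log e(w^k)|,\qquad\|x^k-x^*\|_X\le e(w^k)\le\vartheta^{2^k}.$$

*If, in addition, $\nu^*$ is Hölder continuous, then*

$$e(w^{k+1})\le C\,e(w^k)^2.$$

(c) *If $\omega(t)=0$ for some $t>0$ and $\|w^0-w^*\|_W$ is sufficiently small, then $\|w^{k+1}-w^*\|_W\le C\|w^k-w^*\|_W^2$.*

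(d) *If $\omega(t)\le Ct^\gamma$ with $0<\gamma<1$ and the constraints are additive, then for every $\kappa\in(1,1+\gamma)$ there are $C>0$ and $\vartheta\in(0,1)$ with $e(w^k)\le C\vartheta^{\kappa^k}$.*

*Proof.* (a) For $\tau\in(0,1)$ let $P_\tau=\{\nu^*>\tau\}$ and

$$n_\tau(x)=\|x-x^*\|_0+\|u-u^*\|_{L^4(P_\tau)}.$$

For every step, $|\delta\nu|\le C(\|\delta p\|_\infty+T+\hat e)$. By (4.3), (4.13) and $\hat e^2\le\Theta$, there is $\Theta_\tau>0$ such that every step with $\Theta\le\Theta_\tau$ satisfies

$$\begin{gathered}\nu>0\ \text{ on }P_\tau,\qquad|\delta\mu|+|\delta\hat\mu|\le C\tau\ \text{ on }\Gamma\setminus P_\tau,\\ \hat e+\|\delta p\|_2+\|\delta\hat p\|_2+\|\delta\mu\|_2+\|\delta\hat\mu\|_2\le\tau.\end{gathered} \tag{4.16}$$

In (4.15) we use Hölder's inequality with exponents $(\infty,2,2)$ for the last integral over $\Gamma\setminus P_\tau$, and with exponents $(2,4,4)$ otherwise. Together with Lemma 4.4(i), this gives

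$$\|\delta x\|_0^2\le C\tau\big(n_\tau(x)+n_\tau(\hat x)\big)^2,\qquad n_\tau(x)\le C\|\delta x\|_0+C\tau\,n_\tau(\hat x).$$

The constants do not depend on $\tau$. Hence there is $\tau_0>0$ with

$$n_\tau(x)\le C\sqrt\tau\,n_\tau(\hat x)\le\tfrac12n_\tau(\hat x)\qquad\text{if }\tau\le\tau_0\text{ and }\Theta\le\Theta_\tau. \tag{4.17}$$

Take $\rho$ so small that all steps have $\Theta\le\Theta_{\tau_0}$, and write $n=n_{\tau_0}$.

By (4.6) and (4.17), $B\le C\hat e^2+Cn(\hat x)^{2/3}$. By (4.10), $\|\chi_E\|_M\to0$ as $n(\hat x)\to0$, uniformly over all steps. Thus (4.13) yields

$$e(w)+\|\delta p\|_\infty\le C\Theta^{3/4}\le C\hat e^{3/2}+\varpi(n(\hat x)),$$

where $\varpi$ is nondecreasing and $\varpi(t)\to0$ as $t\to0$.

Choose $\rho_2\le\rho_1$ with $C\rho_2^{1/2}\le1/2$. Then choose $\rho'\le\rho_2$ so that $e(w^0)<\rho'$ implies $\varpi(n(x^0))\le\rho_2/2$. By induction, $e(w^k)\le\rho_2$, so Proposition 4.2 provides a next step, and every such step satisfies

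$$e(w^{k+1})+\|p^{k+1}-p^*\|_\infty\le\tfrac12e(w^k)+\varpi\big(2^{-k}n(x^0)\big).$$

This proves the claims about $e(w^k)$ and $p^k$. Moreover $\Theta\to0$ along the sequence. So (4.17) eventually applies for each $\tau\le\tau_0$, and $\limsup\|x^k-x^*\|_0^{1/k}\le C\sqrt\tau$. Let $\tau\to0$.

(b), (c) The one-step estimates are Proposition 4.3. Put $\tilde e_k=e(w^k)|\log e(w^k)|$. Since $t|\log t|$ increases near zero, the first estimate in (b) implies $\tilde e_{k+1}\le C\tilde e_k^2$. For small $\rho'$ this gives $e(w^k)\le\vartheta^{2^k}$.

(d) Fix $\gamma'$ with $\kappa-1<\gamma'<\gamma$. Suppose that

$$\|\delta\hat x\|_0+\|\delta\hat y\|_\infty\le h,\qquad e(\hat w)\le h^{\gamma'}. \tag{4.18}$$

We show that, for small $h$, every step satisfies (4.18) with $(w,h^\kappa)$ in place of $(\hat w,h)$. By (a), some iterate satisfies (4.18) with such an $h$, so this proves (d).

Let $Y=\|\delta x\|_0+\|\delta y\|_\infty$. On $\{\nu^*>0\}\setminus Z(t)$, every inactive constraint has $g_j^*<-t$. Since $\mu$ is bounded by (4.13),

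$$\|\mu^\perp\|_1\le Ct^\gamma+D/t\qquad\text{for all }t>0.$$

The additive version of (4.15), together with (4.11), gives

$$\|\delta x\|_0^2+D\le Ch^{2+2\gamma'}+Ch^{\gamma'}Y(h+Y)+C_2h(h+Y)\big(Y+h^{2\gamma'}+t^\gamma+D/t\big).$$

The choice $t=C_2h(h+Y)$ cancels $D$. For $r>2$, (4.6) and $\|\delta u\|_r^r\le\|\delta u\|_2^2$ then yield

$$Y^r\le C_r\big(\|\delta x\|_0^2+h^4\big)\le C_r\big(h^{2+2\gamma'}+h^{1+\gamma'}Y+h^{\gamma'}Y^2\big).$$

Therefore

$$Y\le C_r\max\big\{h^{(2+2\gamma')/r},\ h^{(1+\gamma')/(r-1)},\ h^{\gamma'/(r-2)}\big\}.$$

For $r$ close to $2$, all three exponents exceed $\kappa$. So $Y\le h^\kappa$ for small $h$. Lemma 4.4(i) now gives $\Theta\le C(h^{2\gamma'}+h^{\kappa\gamma})$. Both exponents exceed $\kappa\gamma'$, and (4.13) shows $e(w)\le h^{\kappa\gamma'}$ for small $h$. $\square$

Under the second-order condition of [11], the state and control of a step are unique.

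**Corollary 4.8.** *Suppose in addition that $Q(Gz_u,z_u)\ge\alpha'\|z_u\|_2^2$ for some $\alpha'>0$ and all $z_u\in L^2(\Gamma)$. If $\rho$ is sufficiently small, any two steps $w,w'$ from $\hat w$ satisfy $x=x'$.*

*Proof.* Let $z=x-x'$. Subtracting the two systems (4.1) gives

$$\int z^\top\hat Hz=-\sum_i\int(\mu_i-\mu_i')\big(\ell_i(x)-\ell_i(x')\big)\le0.$$

Given $\tau$, both steps satisfy (4.16) if $\rho$ is small. On $P_\tau$ we then have $\max_i\ell_i(x)=\max_i\ell_i(x')=0$, and hence $|z_u|\le C|z_y|$. By (4.7) and (4.16), $|\int z^\top(\hat H-H^*)z|\le C\tau\|z\|_0^2$. Also $\|z_y-Gz_u\|_{H^1(\Omega)}\le C\tau\|z\|_0$ by (4.1a). For small $\tau$, coercivity forces $z=0$. $\square$

## 5. AN EXAMPLE

Let $\Omega$ be the unit disc, and parametrize $\Gamma$ by the angle $\varphi\in[-\pi,\pi]$. Let $u_d\ge0$ be smooth, with $u_d=1$ for $|\varphi|\le1$ and $u_d=0$ for $|\varphi|\ge2$. For $\gamma\in(0,1]$ consider

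$$\begin{aligned}&\text{Minimize}&&\tfrac12\|u-u_d\|^2_{L^2(\Gamma)}\\&\text{subject to}&&-\Delta y+y=0\ \text{ in }\Omega,\qquad\partial_ny=u\ \text{ on }\Gamma,\\&\text{and}&&g_1=u\le0,\qquad g_2=u-|\varphi|^{1/\gamma}+a_\gamma(\varphi)\,y-y^2\le0,\end{aligned}$$

where $a_\gamma(\varphi)=|\varphi|^{(1-\gamma)/(2\gamma)}$ for $\gamma<1$ and $a_\gamma=0$ for $\gamma=1$.

The solution is $y^*=u^*=p^*=0$ and $\mu^*=(u_d,0)$. We have $\nu^*=u_d$, $\beta=0$, $Q(z)=\|z_u\|_2^2$, and $\omega(t)=2t^\gamma$ for small $t$. So (A1)–(A4) and (B1)–(B3) hold, and the constraints are additive. Since $g^*_{i,y}\ge0$ and the constant $-1$ is a Slater direction, every assumption of [11] holds except the disjointness of the sets $S_i$.

We start from $u^0=-\varepsilon$, $y^0=Gu^0$, $p^0=0$, $\mu^0=\mu^*$. Then $\|w^0-w^*\|_W\le C\varepsilon$.

**Proposition 5.1.** *For sufficiently small $\varepsilon>0$, every sequence of steps has the following properties.*

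(i) *If $\gamma=1$, then $e(w^k)\to0$ Q-quadratically, but $\|\mu_2^1-\mu_2^*\|_\infty\ge1/2$.*

(ii) *If $\gamma<1$, the R-order is exactly $1+\gamma$. That is, a bound $\|u^k-u^*\|_1\le C\vartheta^{\kappa^k}$ with $\vartheta\in(0,1)$ holds for every $\kappa\in(1,1+\gamma)$ and for no $\kappa>1+\gamma$.*

*Proof.* The positive statements follow from Theorem 4.7. By part (a) of that theorem we may assume that $e(w^k)$ is uniformly small and $\|p^k\|_\infty\le1/2$.

The Neumann heat kernel of the disc is nonnegative and tends uniformly to $1/\pi$ for large times. Hence $Gv\ge c\|v\|_1$ for $v\ge0$, with some $c>0$. All iterates satisfy $u^k\le0$ and $y^k=Gu^k$. With $h_k=\|u^k\|_1$, Lemma 2.1(iv) gives

$$ch_k\le-y^k\le Ch_k|\log h_k|. \tag{5.1}$$

For $\hat w=w^k$ and $w=w^{k+1}$, system (4.1) yields

$$\begin{gathered}\ell_2-\ell_1=-|\varphi|^{1/\gamma}+(a_\gamma-2\hat y)y+\hat y^2,\qquad\mu_1+\mu_2=u_d+p-u,\\ p=-G\big((a_\gamma-2\hat y)\mu_2\big)+2G\big(\hat\mu_2(y-\hat y)\big).\end{gathered} \tag{5.2}$$

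Where $\ell_2>\ell_1$ and $|\varphi|\le1$, we have $\mu_1=0$ and thus $\mu_2\ge1/2$.

(i) Here $|y^0|\ge c\varepsilon$, while $|y^1|\le C\varepsilon^2$ by Theorem 4.7(b). In the first step we therefore have $\ell_2>\ell_1$ near $\varphi=0$.

(ii) Let $1+\gamma<\kappa\le\kappa_0<2$. We claim that $h_{k+1}>h_k^\kappa$, provided that $h=h_k>0$ is sufficiently small and that either $k=0$ or $h_k\ge h_{k-1}^{\kappa_0}$.

For $k\ge1$, the relations $u^k,y^k,y^{k-1}\le0$ show that $\mu_2^k$ is supported in $\{|\varphi|^{1/\gamma}\le(y^{k-1})^2\}$. By (5.1),

$$\|\mu_2^k\|_1\le Ch^{2\gamma/\kappa_0}|\log h|^2.$$

This bound is trivial for $k=0$.

Suppose that $h_{k+1}\le h^\kappa$. On the arc $I=\{|\varphi|^{1/\gamma}\le c^2h^2/2\}$ we have $0\le a_\gamma-2\hat y\le Ch^{1-\gamma}$. Since $1-\gamma+\kappa>2$,

$$\ell_2-\ell_1\ge\tfrac12c^2h^2-Ch^{1-\gamma+\kappa}|\log h|>0\qquad\text{on }I.$$

So $\mu_2\ge1/2$ on $I$. The integral $\int_Ia_\gamma$ is a positive multiple of $h^{1+\gamma}$. Where $|\varphi|\ge2$, (5.2) gives $-u\ge-p$. Using the formula for $p$ and the boundedness of $G$ in $L^1$, we find

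$$h_{k+1}\ge-\int_{\{|\varphi|\ge2\}}p\ \ge\ c'h^{1+\gamma}-Ch^{1+2\gamma/\kappa_0}|\log h|^3>h^\kappa,$$

because $2\gamma/\kappa_0>\gamma$. This contradiction proves the claim.

Fix $\kappa_0$. For small $\varepsilon$, the claim with $\kappa=\kappa_0$ gives $h_{k+1}>h_k^{\kappa_0}$ for all $k$, by induction. Since $h_k\to0$, it then gives $h_{k+1}>h_k^\kappa$ for each $\kappa\in(1+\gamma,\kappa_0]$ and all large $k$. Hence $\limsup|\log h_k|^{1/k}\le1+\gamma$. $\square$

## APPENDIX A. PROOF OF PROPOSITION 4.2

The entry $\hat H_{uu}$ may be negative where $\nu^*$ is large, so $\hat J$ need not be weakly lower semicontinuous. Feasibility of (QP) has to be proved as well. We handle both points by penalization.

Fix a small $\rho$ and let $U=\{u:\|u-u^*\|_\infty\le\rho\}$. For $u\in U$ define $x=(y,u)$ by (4.1a). For $\theta>0$ put

$$J_\theta(u)=\hat J(x)+\frac1{2\theta}\sum_i\|\ell_i(x)_+\|_2^2,\qquad V(\theta)=\inf_UJ_\theta.$$

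The set $U$ is complete in the $L^1$ metric, and $J_\theta$ is continuous and bounded below on it. Ekeland's principle [9] provides $u_\theta\in U$ that satisfies $J_\theta(u_\theta)\le V(\theta)+\theta$ and minimizes $J_\theta+\theta\|\cdot-u_\theta\|_1$ over $U$.

At $u=u_\theta$, set $\mu_i=\ell_i(x)_+/\theta$ and define $p$ by (4.1b). The gradient of $J_\theta$ is then $\zeta_u$, so

$$\zeta_u\le\theta\ \text{ where }\delta u>-\rho,\qquad\zeta_u\ge-\theta\ \text{ where }\delta u<\rho. \tag{A.1}$$

**Claim.** *There are $\varepsilon_0,C_3>0$ such that $\max\{\hat e,\theta,V(\theta)\}\le\varepsilon_0$ implies*

$$|\mu|\le C_3,\qquad|\delta u|\le\rho/2,\qquad\mu\ne0\ \text{ a.e. on }P:=\{\xi\in\Gamma:\hat H_{uu}<m/4\}.$$

To prove the claim, let $o(1)$ denote quantities that tend to zero uniformly as $\varepsilon_0\to0$. Since $\hat J$ is uniformly bounded on $U$, we have $\|\ell_i(x)_+\|_2=o(1)$. With $l_i=\min\{\ell_i(x),0\}$, the relations (3.1), (4.3) and (4.4) give

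$$\hat J(x)=J_x(x^*)\delta x+\tfrac12Q(\delta x)+o(1)=\sum_i\int\mu_i^*|l_i|+\tfrac12Q(\delta x)+o(1).$$

As $\hat J(x)\le2\varepsilon_0$, Lemma 3.4 shows $\|\delta x\|_0=o(1)$. Then $T=o(1)$ by (4.6), and $|\Sigma|=o(1)$ by (4.10). The set $\Xi=\{|\delta u|=\rho\}$ also has measure $o(1)$.

Since $\ell_i(x)=g_i^*+\hat g_{i,u}\delta u+O(T)$, we have $\mu=0$ where $\delta u\le-\rho/2$. Elsewhere $\zeta_u\le\theta$. Thus, on all of $\Gamma$,

$$|\mu|\le C(1+|\delta p|),\qquad|\zeta_u|\le\theta+C(1+|\delta p|)\chi_\Xi.$$

Apply Lemma 3.3 to (4.8), with $f_2+\zeta_u$ in place of $f_2$ and

$$\sigma=C(\hat e+\chi_{\Xi\cup\Sigma}),\qquad F=C(F_1+\hat e+\theta+\chi_{\Xi\cup\Sigma}).$$

Here $\|F\|_{\bar p}=o(1)$, so $\|\delta p\|_\infty=o(1)$. It follows that $|\mu|\le C_3$ and $\ell_i(x)\le C_3\theta$. Moreover, uniformly on $\Gamma$,

$$\zeta_u=\sum_i\hat g_{i,u}\mu_i-\nu^*+\hat H_{uu}\,\delta u+o(1),\qquad\tfrac m2-C_4\nu^*\le\hat H_{uu},\qquad|\hat H_{uu}|\le C.$$

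We may assume $C_4\rho\le1$.

- Where $\delta u\ge\rho/2$, the bound $\ell_i(x)\le C_3\theta$ forces all $g_i^*<0$. So $\nu^*=0$ and $\zeta_u\ge m\rho/4-o(1)$.
- Where $\delta u\le-\rho/2$, we have $\mu=0$ and $\zeta_u\le-m\rho/4+o(1)$.

Both cases contradict (A.1). Hence $|\delta u|<\rho/2$ and $|\zeta_u|\le\theta$. On $P$ we have $\nu^*\ge m/(4C_4)$, and therefore $\sum_i\hat g_{i,u}\mu_i\ge m/(4C_4)-C\rho-o(1)>0$. The claim is proved.

Now let $\theta_j=2^{-j}\theta_0$ and $\hat e\le\theta_0$. Comparison with $u^*$ gives $V(\theta_0)\le C\hat e+C\hat e^4/\theta_0\le C\theta_0$. Whenever the claim applies at $\theta$,

$$V(\theta/2)\le J_\theta(u_\theta)+\frac\theta2\sum_i\|\mu_i\|_2^2\le V(\theta)+C\theta.$$

For sufficiently small $\theta_0=:\rho_1$, induction yields $V(\theta_j)\le C\theta_0\le\varepsilon_0$ for all $j$. So the claim applies to all the corresponding points $w_j$.

Along a subsequence, $(u_j,\mu_j)$ converges weakly-$*$ in $L^\infty$, and $(y_j,p_j)$ converges weakly in $W^{1,\bar p}(\Omega)^2$ and uniformly. The limit $w\in W$ satisfies the linear equations (4.1a)–(4.1c), as well as $\mu\ge0$, $\ell_i(x)\le0$ and $|\delta u|\le\rho/2$.

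On $P$ we have $0<\max_i\ell_i(x_j)\le C_3\theta_j$. By (A4), $u_j$ converges uniformly there. Off $P$ we have $\hat H_{uu}\ge m/4$. Hence, for every feasible $x'$ with $u'\in U$,

$$\hat J(x)+\tfrac m8\|u_j-u\|_2^2+o(1)\le\hat J(x_j)\le V(\theta_j)+\theta_j\le\hat J(x')+\theta_j\qquad(j\to\infty).$$

So $x$ is a minimizer, and the choice $x'=x$ shows $u_j\to u$ in $L^2(\Gamma)$. Finally,

$$\int\mu_i\,\ell_i(x)=\lim_{j\to\infty}\int\mu_{j,i}\,\ell_i(x_j)\ge0.$$

Together with the signs of $\mu_i$ and $\ell_i(x)$, this is (4.1d). $\square$
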